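\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}[theorem]{Algorithm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fiid}{\mathcal{F}_{\rm iid}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Membership Inference Security:\\ When It Protects Groups and When It Doesn't}
\author{Claude}
\date{Autonomous unpublished manuscript}

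\begin{document}
\maketitle

\begin{abstract}
Cohen et al.\ (ITCS 2025) proved that security against membership inference equals \emph{Narcissus resiliency} for one particular relation, which reads a single record. We determine what it implies for \emph{all} relations that read $k$ records. Consider a mechanism that ignores the order of its input and has membership advantage at most $\delta$ under every data distribution, and let $L=\ln(1/\delta)$.
\begin{itemize}
\item For $k\le L/15$, the mechanism is $(0,\sqrt\delta)$-Narcissus-resilient for every such relation. For $k\ge60L$ this can fail almost completely.
\item For every $k\ge L$, the mechanism is $\big(k\ln(k/L)+O(k),\,O(k\sqrt\delta)\big)$-Narcissus-resilient for every such relation. The term $k\ln(k/L)$ is optimal, including its leading constant.
\end{itemize}
The mechanism is not modified, and the bounds depend on neither the dataset size nor the domain size. They also limit the extraction of a fixed group of records by attackers who know the training data.
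\end{abstract}

\section{Introduction}

Membership inference is a standard test for the privacy of a learning algorithm~\cite{SSSS17,YGFJ18}. The test concerns one record at a time. A reconstruction attack can have a joint goal, such as linking two records or guessing the attributes of many people at once. We ask which of these attacks are ruled out by security against membership inference.

Throughout, $\M:\X^n\to Y$ is a randomized mechanism, and $\X$ and $Y$ are countable.

\begin{definition}[\cite{SSSS17,YGFJ18}]
Let $S\gets\D^n$ and $y\gets\M(S)$. Let $x$ be a uniformly chosen entry of $S$, and let $x'\gets\D$ be independent. The mechanism is \emph{$(\delta,\D)$-MI-secure} if $|\E f(y,x)-\E f(y,x')|\le\delta$ for all $f:Y\times\X\to[0,1]$. It is \emph{$\delta$-MI-secure} if this holds for every $\D$.
\end{definition}

Cohen, Kaplan, Mansour, Moran, Nissim, Stemmer and Tsfadia~\cite{CKM25} describe the goal of a general attack by a relation $R$, and compare the attacker's score on the true dataset with its score on an unrelated one.

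\begin{definition}[\cite{CKM25}]
The mechanism is \emph{$(\eps,\delta,\F)$-$R$-Narcissus-resilient} if for every attacker $\A$ and every dataset distribution in $\F$,
\begin{equation}\label{eq:narc}
\Pr[R(S,z)=1]\le e^\eps\cdot\Pr[R(T,z)=1]+\delta,
\end{equation}
where $S,T$ are independent draws from that distribution and $z\gets\A(\M(S))$.
\end{definition}

We write $\Fiid$ for the family of all distributions $\D^n$. Let $R_{\rm MI}(S,f)$ be the relation that evaluates the predicate $f$ on a random entry of $S$. Our starting point is the following equivalence.

\begin{theorem}[{\cite[Theorem 2.3]{CKM25}}]\label{thm:old}
Being $(\delta,\D)$-MI-secure is equivalent to being $(0,\delta,\{\D^n\})$-$R_{\rm MI}$-Narcissus-resilient.
\end{theorem}

This covers one relation. To go further, we classify relations by the number of records they inspect.

\begin{definition}
A (randomized) relation $R$ is \emph{$k$-local} if, given $z$, the value $R(S,z)$ is obtained by reading at most $k$ entries of $S$, possibly adaptively. A relation or a mechanism is \emph{symmetric} if reordering $S$ does not change its output distribution.
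\end{definition}

For example, $R_{\rm MI}$ is symmetric and $1$-local. The relation in which the attacker names $k$ positions and guesses their contents \cite[Example 1.8]{CKM25} is $k$-local. Every relation is $n$-local.

\begin{question}\label{q:small}
Up to which $k$ does MI security rule out every $k$-local attack?
\end{question}

\begin{question}\label{q:large}
For larger $k$, by how much can an attacker beat its own baseline?
\end{question}

\subsection{Protecting groups of records}

\subsubsection{Two obstacles}

Some assumptions are needed already for $k=2$.

\begin{example}\label{ex:sum}
Let $n=2$, $\X=\mathbb{Z}_q$ and $\M(x_1,x_2)=x_1+x_2$. This mechanism is $(0,\D)$-MI-secure for the uniform $\D$. Yet the attacker knows the sum of $S$, and its guess is correct for $T$ with probability only $1/q$. So MI security under a single distribution gives no bound in terms of $k$ and $\delta$.
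\end{example}

\begin{example}
Let $\M$ report which of $x_1,x_2$ is larger, breaking ties at random. Its output is independent of the multiset of records, so it is $0$-MI-secure. Yet it lets the attacker predict the outcome of this comparison. So the mechanism and the relation cannot both be allowed to use the order of $S$.
\end{example}

\subsubsection{The main result}

We therefore assume MI security under more than one distribution, and symmetry of either $\M$ or $R$. For small $k$, slight perturbations of $\D$ suffice. For points $u_1,\dots,u_j\in\X$ and a probability vector $t=(t_0,\dots,t_j)$, let $\D_t$ return a sample from $\D$ with probability $t_0$, and $u_i$ with probability $t_i$. Let $\mathcal{N}_k(\D)$ contain all such $\D_t$ with $j\le k-1$ and $t_0\ge1-2\ln(1/\delta)/n$. Note that $\mathcal{N}_1(\D)=\{\D\}$.

\begin{theorem}\label{thm:main}
Let $0<\delta\le1/16$, $L=\ln(1/\delta)$ and $1\le k\le n$. In Items 1 and 2, let $R$ be any $k$-local relation, and assume that $\M$ or $R$ is symmetric.
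\begin{enumerate}
\item Suppose that $k\le L+1$ and that $\M$ is $(\delta,\D')$-MI-secure for all $\D'\in\mathcal{N}_k(\D)$. Then $\M$ is $(0,\delta_k,\{\D^n\})$-$R$-Narcissus-resilient, where $\delta_1=\delta$ and
\[
\delta_k=\delta\cdot\Big(\frac{84L}{k-1}\Big)^{k-1}\qquad(k\ge2).
\]
In particular, $\delta_k\le\sqrt\delta$ whenever $k\le1+L/15$.
\item Suppose that $\M$ is $\delta$-MI-secure. Then for every $\alpha\in(0,1/2]$ it is $(\eps,\delta',\Fiid)$-$R$-Narcissus-resilient, where
\[
\eps=k\ln\Big(\frac{2300}{\alpha^2}\max\Big\{1,\frac kL\Big\}\Big),\qquad \delta'=\frac{8k}{\alpha}\,\delta^{1-\alpha}.
\]
\item Suppose that $k\ge60L$, and let $\eps=k\ln\frac{k}{60L}$. On every finite domain of size at least $500n^2e^\eps$, some symmetric $\delta$-MI-secure mechanism fails to be $(\eps,0.99,\Fiid)$-$R$-Narcissus-resilient for some symmetric $k$-local $R$.
\end{enumerate}
\end{theorem}

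The case $k=1$, $R=R_{\rm MI}$ of Item 1 is the forward direction of Theorem~\ref{thm:old}. Its converse direction carries over to every $k$, because $R_{\rm MI}$ is $k$-local. In words, under the quantifier ``for all $\D$'', the single relation $R_{\rm MI}$ is as strong as all symmetric relations on $\Theta(\log(1/\delta))$ records, and no stronger. This answers Question~\ref{q:small}. In asymptotic terms the threshold is exact.

\begin{corollary}
Let $k\le n$ be functions of a security parameter $\lambda$. MI security with negligible $\delta$ implies $(0,{\rm negl}(\lambda),\Fiid)$-Narcissus resiliency for all symmetric $k$-local relations if and only if $k=O(\log\lambda)$.
\end{corollary}

\begin{proof}
If $\delta$ is negligible and $k=O(\log\lambda)$, then eventually $k\le L/15$, and Item 1 applies. Otherwise $k/\log\lambda\to\infty$ along a subsequence. Use Item 3 with $\delta=e^{-k/60}$ on that subsequence, and a constant mechanism elsewhere.
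\end{proof}

For Question~\ref{q:large}, let $\eps^*$ be the infimum of all $\eps\ge0$ such that every symmetric $\delta$-MI-secure mechanism on $n$ records is $(\eps,1/2,\Fiid)$-Narcissus-resilient for all $k$-local relations. Items 2 and 3, with $\alpha=1/2$, give
\[
\eps^*=k\ln\frac{k}{\ln(1/\delta)}\pm O(k)\qquad\text{for }\ 60\ln(1/\delta)\le k\le\frac1{32\sqrt\delta}\ \text{ and all } n\ge k.
\]
A smaller constant $\alpha$ extends the range to $k\le\alpha\delta^{\alpha-1}/16$. Little more is possible, as the next example shows (it is used in~\cite{IYAZ22} to separate membership privacy from differential privacy).

\begin{example}
Publishing each record independently with probability $\delta$ is $\delta$-MI-secure. Consider the relation ``one of $k$ random entries was published'', with uniform data on a large domain. It holds for $S$ with probability at least $1-(1-\delta)^k$, and almost never for $T$. Hence any $\eps$ that is independent of the domain requires $\delta'=\Omega(\min\{1,k\delta\})$. Item 2 with $\alpha=1/L$ matches this up to a factor $O(L)$.
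\end{example}

\subsection{Handling attackers who know some records}

Differential privacy extends to groups by replacing one record at a time. The same hybrid argument here produces an attacker who already knows some members of $S$. Given this knowledge the dataset is no longer i.i.d., so MI security does not apply.

We place the advantage of such an attacker in an analytic family. For some real values of the parameters it is an ordinary membership advantage, and so is at most $\delta$. For complex values it grows slowly. Complex analysis then bounds it at the value we need. For Item 1, the parameters are the masses of the known records. For Item 2, we hide the dataset in a larger pool, and the parameter is the reinforcement $\theta$ of a P\'olya urn. Such an urn is a mixture of i.i.d.\ processes when $\theta\ge0$, and it samples without replacement when $\theta=-1$.

\subsection{Additional related works}

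\paragraph{Reductions between attacks.}
Theorem~\ref{thm:old} is the closest earlier result. Yeom et al.~\cite{YGFJ18} relate membership inference to attribute inference on one record. Salem et al.~\cite{SCE23} compare five privacy games, and show that MI security does not prevent reconstruction by a better-informed attacker. Levi and Dagan~\cite{LD26} convert membership tests with few false positives into reconstruction attacks, which is the direction opposite to ours. They also use a random pool, chosen large enough to make collisions unlikely. Our pool is too small for that, and the optimal dependence on $L$ relies on this. We know of no earlier bound for general $k$-local attacks, $k\ge2$, that assumes only MI security.

\paragraph{Bounds from differential privacy.}
Attacks on several records are bounded in~\cite{TSBP22,SAH25} for differentially private mechanisms. For symmetric $\M$, Item 2 bounds the approximate max-information~\cite{DFH15} between the output and $k$ records. Max-information bounds are known under differential privacy and for short outputs~\cite{DFH15,RRST16}. We assume neither.

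\paragraph{Techniques.}
Stable extrapolation by complex analysis is an idea we take from population recovery~\cite{MS13,PSW17,DOS17}. Sampling without replacement is known to be a signed mixture of i.i.d.\ laws~\cite{JKY16}, and Jacobs and Stein~\cite{JS23} develop its analogy with the P\'olya urn. Extrapolation in a collision rate appears in Zhandry's small-range distributions~\cite{Zha12}. Hiding a dataset in a larger sample underlies the work of Steinke and Zakynthinou~\cite{SZ20}.

\section{Membership Inference with Known Records}\label{sec:tools}

Write $S=(x_1,\dots,x_n)$ and $T=(x_1',\dots,x_n')$ for independent samples from $\D^n$, and let $y\gets\M(S)$. We first remove the relation and the attacker from the notation.

\begin{lemma}\label{lem:sym}
In proving Items 1 and 2 we may assume that $\M$ is symmetric. In that case, for every $k$-local $R$ and every $\A$ there is $F:Y\times\X^k\to[0,1]$ such that the two probabilities in~\eqref{eq:narc} are $\E F(y,x_1,\dots,x_k)$ and $\E F(y,x_1',\dots,x_k')$.
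\end{lemma}

\begin{proof}
If $R$ is symmetric, shuffle the input of $\M$ uniformly. Under any i.i.d.\ distribution this preserves the joint law of $y$ and the multiset of records. It therefore preserves MI security and both sides of~\eqref{eq:narc}.

Now let $\M$ be symmetric, and pad $R$ so that it reads exactly $k$ distinct positions. Fix $y$, the coins of $\A$ and $R$, and a sequence of answers $v_1,\dots,v_k$. These determine the positions that $R$ reads, and its decision. Given $y$, the entries of $S$ are exchangeable. So these positions contain $v_1,\dots,v_k$ with the same probability as the first $k$ positions do. The same is true for $T$. Let $F(y,v_1,\dots,v_k)$ be the decision averaged over the coins.
\end{proof}

Until the end of Section~\ref{sec:large}, $\M$ is symmetric. Fix $\D$, points $u_1,\dots,u_j\in\X$, and a test $f:Y\times\X\to[0,1]$.

\begin{definition}\label{def:P}
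For a pattern $c=(c_2,\dots,c_n)\in\{0,\dots,j\}^{n-1}$, let $v_i=u_{c_i}$ if $c_i\ne0$, and let $v_i$ be a fresh sample from $\D$ otherwise. Draw $x,x'\gets\D$ and $y\gets\M(x,v_2,\dots,v_n)$. Define
\[
a(c)=\E[f(y,x)-f(y,x')]\in[-1,1],\qquad
P(t_0,\dots,t_j)=t_0\sum_c a(c)\prod_{i=2}^n t_{c_i}.
\]
\end{definition}

In words, $a(c)$ is the advantage of $f$ when known records are planted according to $c$. The polynomial $P$ is homogeneous of degree $n$.

\begin{lemma}\label{lem:P}
If $t$ is a probability vector and $\M$ is $(\delta,\D_t)$-MI-secure, then $|P(t)|\le\delta$.
\end{lemma}

\begin{proof}
Let $\bar f(y)=\E_{x'\gets\D}f(y,x')$. On the support of $\D_t$, let $\beta(x)=t_0\D(x)/\D_t(x)\in[0,1]$. Use the test
\[
\bar f(y)+\beta(x)\big(f(y,x)-\bar f(y)\big)\in[0,1]
\]
in the membership game for $\D_t$. Its first term has the same mean for members and non-members. Since $\beta\D_t=t_0\D$, its second term has mean zero for a non-member. For a member, which by symmetry we take to be the first record, the second term has mean $P(t)$.
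\end{proof}

Our analytic tool is a case of the classical two-constants theorem (see~\cite{Ran95}).

\begin{lemma}\label{lem:two}
Let $\psi$ be holomorphic near the disc $|\zeta|\le r$. Suppose that $|\psi|\le1/\delta$ on the disc and $|\psi|\le\delta$ on $[-r,r]$. Then $|\psi(\ii v)|\le\delta\exp\big(\frac{8Lv}{\pi r}\big)$ for $0\le v<r$.
\end{lemma}

\begin{proof}
The function $\omega(\zeta)=\frac2\pi\arg\frac{r+\zeta}{r-\zeta}$ is bounded and harmonic in the upper half-disc. It equals $0$ on the diameter and $1$ on the arc. So $\ln|\psi|+L-2L\omega$ is subharmonic, bounded above, and nonpositive on the boundary except possibly at $\pm r$. By the extended maximum principle it is nonpositive inside. Finally, $\omega(\ii v)=\frac4\pi\arctan\frac vr\le\frac{4v}{\pi r}$.
\end{proof}

\section{MI Security Protects Small Groups}\label{sec:small}

We bound the advantage of an attacker who knows $j$ members, and then apply a hybrid argument. Let $a^*=a(1,2,\dots,j,0,\dots,0)$.

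\begin{lemma}\label{lem:known}
Let $1\le j\le\min\{L,n-1\}$, and suppose that $\M$ is $(\delta,\D_t)$-MI-secure whenever $t_0\ge1-2L/n$. Then $|a^*|\le\delta\,(4e^3L/j)^j$.
\end{lemma}

\begin{proof}
For $w\in\mathbb{C}^j$ define
\[
H(w)=P\Big(1,\frac{w_1^2}n,\dots,\frac{w_j^2}n\Big),\qquad G(w)=e^{-(w_1^2+\dots+w_j^2)}H(w).
\]
Write $w=\xi+\ii\eta$ with $\xi,\eta\in\mathbb{R}^j$, and let $\|\cdot\|$ be the Euclidean norm. Since $|a(c)|\le1$, we have $|H(w)|\le(1+\|w\|^2/n)^{n-1}\le e^{\|w\|^2}$. The real part of $\sum_i w_i^2$ is $\|w\|^2-2\|\eta\|^2$, so
\begin{equation}\label{eq:complex}
|G(w)|\le e^{2\|\eta\|^2}.
\end{equation}
If $w$ is real and $\|w\|^2\le2L$, then homogeneity gives $H(w)=(1+\|w\|^2/n)^nP(t)$ for a probability vector $t$ with $t_0=(1+\|w\|^2/n)^{-1}\ge1-2L/n$. By Lemma~\ref{lem:P},
\begin{equation}\label{eq:real}
|G(w)|\le\delta\qquad\text{for real $w$ with }\|w\|^2\le2L.
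\end{equation}

Now take any complex $w$ with $|w_i|^2=j/(4L)$ for all $i$. Then $\|w\|=j/(2\sqrt L)\le\sqrt L/2$. Let $\nu$ be a real unit vector with $\eta=\|\eta\|\nu$, and set $\psi(\zeta)=G(\xi+\zeta\nu)$ and $r=\sqrt{L/2}$. By~\eqref{eq:complex}, $|\psi|\le1/\delta$ on the disc of radius $r$. By~\eqref{eq:real}, $|\psi|\le\delta$ on its diameter, because $(\frac12+\frac1{\sqrt2})^2<2$. Lemma~\ref{lem:two} with $v=\|\eta\|$, and $8\sqrt2/\pi<4$, give
\[
|H(w)|\le\delta\exp\big(\|w\|^2-2\|\eta\|^2+4\sqrt L\,\|\eta\|\big)\le\delta e^{4\sqrt L\|w\|}=\delta e^{2j}.
\]
The second inequality holds because the exponent increases with $\|\eta\|$ on $[0,\|w\|]$.

There are $(n-1)\cdots(n-j)$ patterns that contain each of $1,\dots,j$ exactly once. By symmetry all of them have $a(c)=a^*$. So the coefficient of $w_1^2\cdots w_j^2$ in $H$ is $a^*\prod_{i=1}^j(1-i/n)$, and Cauchy's estimate yields
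\[
|a^*|\cdot\prod_{i=1}^j\Big(1-\frac in\Big)\cdot\Big(\frac j{4L}\Big)^j\le\delta e^{2j}.
\]
The factors $1-i/n$ decrease. Hence the geometric mean of the first $j$ is at least that of the first $n-1$, which is $(n!/n^n)^{1/(n-1)}\ge1/e$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 1]
Take $F$ from Lemma~\ref{lem:sym}, and let
\[
h_j=\E F(y,x_1,\dots,x_j,x_{j+1}',\dots,x_k').
\]
We must bound $h_k-h_0$. Condition on $(x_1,\dots,x_j)=(u_1,\dots,u_j)$ and on $x_{j+2}',\dots,x_k'$. The difference $h_{j+1}-h_j$ then becomes $a^*$ for the test $f(y,x)=F(y,u_1,\dots,u_j,x,x_{j+2}',\dots,x_k')$. Hence $h_{j+1}-h_j\le\delta b_j$, where $b_0=1$ by MI security under $\D$, and $b_j=(4e^3L/j)^j$ by Lemma~\ref{lem:known}. This settles $k=1$.

For $j+1\le L$ we have $b_{j+1}/b_j\ge4e^2L/(j+1)>29$. So for $k\ge2$,
\[
h_k-h_0\le\tfrac{29}{28}\,\delta\,b_{k-1}\le\delta\Big(\frac{84L}{k-1}\Big)^{k-1}.
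\]
Finally, $(84L/j)^j$ increases for $0<j\le L$, and at $j=L/15$ it equals $1260^{L/15}\le e^{L/2}$.
\end{proof}

\section{MI Security Limits Attacks on Large Groups}\label{sec:large}

In this section $\M$ is $\delta$-MI-secure. The output may now allow an attacker to recognize $k$ members when they are presented together. We show that this becomes impossible once they are mixed with enough non-members. Set
\[
\Lambda=\frac{26}{\alpha^2},\qquad g=\Big\lceil8\Lambda\max\Big\{1,\frac kL\Big\}\Big\rceil,\qquad N=gn,\qquad m=g\min\{2k,n\}.
\]

\subsection{From i.i.d.\ sampling to sampling without replacement}

We keep the notation of Definition~\ref{def:P}.

\begin{lemma}\label{lem:urn}
Let $0\le j<m$. Draw the pattern $c$ without replacement from an urn with $N-j-1$ balls of color $0$ and one ball of each color $1,\dots,j$. Then
\[
|\E\,a(c)|\le\frac{\delta^{1-\alpha/2}}{1-j/N}.
\]
\end{lemma}

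\begin{proof}
For $j=0$ this follows from MI security, so let $j\ge1$. Put $\sigma_0=N-j$ and $\sigma_1=\dots=\sigma_j=1$. For $\bar c=(c_1,\dots,c_n)\in\{0,\dots,j\}^n$ in which color $i$ occurs $n_i$ times, define
\[
\pi_\theta(\bar c)=\frac{\prod_{i=0}^j\prod_{l=0}^{n_i-1}(\sigma_i+l\theta)}{\prod_{l=0}^{n-1}(N+l\theta)},\qquad
\varphi(\theta)=\sum_{\bar c\,:\,c_1=0}\pi_\theta(\bar c)\,a(c_2,\dots,c_n).
\]
We examine $\varphi$ in three cases.

\paragraph{The case $\theta=-1$.}
Here $\pi_\theta$ is the law of $n$ draws without replacement from an urn with $\sigma_i$ balls of color $i$. Conditioning on the first draw gives $\varphi(-1)=(1-j/N)\,\E\,a(c)$.

\paragraph{The case $\theta\ge0$.}
For $\theta>0$, let $t$ be Dirichlet distributed with parameters $(\sigma_0/\theta,\dots,\sigma_j/\theta)$. The formula for Dirichlet moments says that $\pi_\theta(\bar c)=\E\prod_{i=1}^nt_{c_i}$. Thus $\varphi(\theta)=\E P(t)$, and $|\varphi(\theta)|\le\delta$ by Lemma~\ref{lem:P}. The bound extends to $\theta=0$ by continuity.

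\paragraph{The case of complex $\theta$ with $|\theta|\le\Lambda$.}
Let $\rho=\Lambda/g\le1/8$, $p=j/N$ and $\kappa=np=j/g\le2k$. For $l<n$ we have $|l\theta|\le\rho N$. So each factor of the denominator has modulus at least $(1-\rho)N$, and $\varphi$ is holomorphic near the disc.

Consider the sequences $\bar c$ whose nonzero entries occupy a given set of $b$ positions. Pair the $n-b$ factors of color $0$ with the first $n-b$ factors of the denominator. Each ratio satisfies
\[
\Big|\frac{N-j+l\theta}{N+l\theta}\Big|=\Big|1-p+\frac{p\,l\theta}{N+l\theta}\Big|\le1-p+\frac{p\rho}{1-\rho}=:A.
\]
Bound each other factor $|1+l\theta|$ of the numerator by $1+l\Lambda$. The probabilities in a P\'olya urn with reinforcement $\Lambda$ sum to one, so summing the product of these bounds over the $j^b$ colorings gives $\prod_{l=0}^{b-1}(j+l\Lambda)$. This equals $j^b\,\E\Gamma^b$, where $\Gamma$ is a gamma variable with mean $1$ and shape $j/\Lambda=\kappa/\rho$. Therefore
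\[
|\varphi(\theta)|\le\sum_{b=0}^n\binom nbA^{n-b}\Big(\frac p{1-\rho}\Big)^b\E\Gamma^b
=\E\Big(A+\frac{p\Gamma}{1-\rho}\Big)^n\le e^{n(A-1)}\,\E e^{\kappa\Gamma/(1-\rho)}.
\]
By the gamma moment generating function, the last expectation is $\big(1+\frac\rho{1-2\rho}\big)^{\kappa/\rho}\le e^{\kappa/(1-2\rho)}$. Hence
\[
\ln|\varphi(\theta)|\le\kappa\rho\Big(\frac1{1-\rho}+\frac2{1-2\rho}\Big)\le4\kappa\rho\le\frac{8k\Lambda}g\le L.
\]

By the last two cases, Lemma~\ref{lem:two} applies to $\psi(\zeta)=\varphi(\zeta^2)$ with $r=\sqrt\Lambda$ and $v=1$. As $\pi\sqrt{26}>16$, it gives $|\varphi(-1)|\le\delta e^{\alpha L/2}=\delta^{1-\alpha/2}$.
\end{proof}

\subsection{Hiding members among non-members}

Draw a pool $u_1,\dots,u_N\gets\D$ and, independently, a uniform sequence $I=(I_1,\dots,I_n)$ of distinct indices in $[N]$. Let $S=(u_{I_1},\dots,u_{I_n})$ and $y\gets\M(S)$. Then $S$ has law $\D^n$, and $(S,y)$ is independent of $I$. Let $u_1',\dots,u_m'$ be fresh samples from $\D$.

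\begin{lemma}\label{lem:hide}
The total variation distance between $(y,u_1,\dots,u_m)$ and $(y,u_1',\dots,u_m')$ is at most $(4k/\alpha)\,\delta^{1-\alpha}$.
\end{lemma}

\begin{proof}
Fix a $[0,1]$-valued test, and consider the hybrids $(y,u_1,\dots,u_j,u_{j+1}',\dots,u_m')$. After conditioning on $u_1,\dots,u_j$ and $u_{j+2}',\dots,u_m'$, the gap between hybrids $j+1$ and $j$ has the form $\E[f(y,u_{j+1})-f(y,u_{j+1}')]$.

If $j+1$ does not occur in $I$, then $u_{j+1}$ is independent of $y$ and the gap is zero. It occurs with probability $1/g$, and then by symmetry we may take $I_1=j+1$. The remaining indices are drawn without replacement from the $j$ indices whose points are fixed and the $N-j-1$ indices whose points are fresh. So the conditional gap is $\E\,a(c)$, as in Lemma~\ref{lem:urn}. It is also at most $1$. Using $\min\{1,s\}\le s^{1-\alpha/2}$ and $(1-\alpha/2)^2\ge1-\alpha$, we bound the total gap by
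\[
\frac{\delta^{1-\alpha}}g\sum_{j=0}^{m-1}\Big(1-\frac jN\Big)^{\alpha/2-1}.
\]
The summands increase with $j$. Their average is therefore at most the average over $0\le j<N$, which is at most $\int_0^1s^{\alpha/2-1}ds=2/\alpha$. The lemma follows since $m/g\le2k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
Take $F$ from Lemma~\ref{lem:sym}. Averaging $F$ over the orderings of its $k$ records changes neither expectation. By integrating over its level sets, it then suffices to treat the indicator of an event $B\subseteq Y\times\X^k$ that ignores this order.

Let $Z$ be the number of entries of $I$ that lie in $[m]$. If $m=N$, then $Z=n\ge k$. Otherwise $Z$ is hypergeometric with mean $2k$ and variance at most $2k$, so $\Pr[Z<k]\le2k/(k+1)^2\le1/2$ by Chebyshev's inequality.

Given any $I$ with $Z\ge k$, take the first $k$ records of $S$ whose indices lie in $[m]$. Jointly with $y$, they are distributed as $x_1,\dots,x_k$. By Lemma~\ref{lem:hide} and a union bound,
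\begin{align*}
\tfrac12\Pr[(y,x_1,\dots,x_k)\in B]
&\le\Pr\big[\exists J\subseteq[m],\ |J|=k:\ (y,u_J)\in B\big]\\
&\le\binom mk\Pr[(y,x_1',\dots,x_k')\in B]+\frac{4k}\alpha\delta^{1-\alpha}.
\end{align*}
It remains to note that $2\binom mk\le2(2eg)^k\le(4eg)^k$, that $g\le209\alpha^{-2}\max\{1,k/L\}$, and that $4e\cdot209<2300$.
\end{proof}

\section{An MI-Secure Mechanism That Exposes Groups}\label{sec:lower}

We now prove Item 3. The mechanism assigns a random linear equation to each point of the domain, and makes the equations of the members share a hidden solution. It plants nothing if the dataset contains a repetition, which protects it under concentrated distributions.

Let $L'=\ln(4/\delta)\le3L/2$. Since $k\ge60L$, there is a power of two $q\ge2$ with $k/(12L')<q\le k/(6L')$. Let $d$ be the least integer with $q^d\ge e^{5qL'}$. Then
\begin{equation}\label{eq:qd}
q^d\le qe^{5qL'}\le e^{6qL'}\le e^k.
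\end{equation}

\begin{algo}[Mechanism $\M$]\normalfont
On input $S\in\X^n$:
\begin{enumerate}
\item Choose $s\in\Fq^d$ and functions $h:\X\to\Fq^d$, $b:\X\to\Fq$, uniformly and independently.
\item If the entries of $S$ are distinct, reset $b(x)=\langle s,h(x)\rangle$ for each $x\in S$.
\item Output $y=(h,b)$.
\end{enumerate}
\end{algo}

This mechanism is symmetric, so Item 3 follows from the next two claims.

\begin{claim}
$\M$ is $\delta$-MI-secure.
\end{claim}

\begin{proof}
Fix $\D$. Let $U$ be the uniform distribution on outputs, and let $\ell_S$ be the density of $\M(S)$ with respect to $U$. If $S$ has a repetition, then $\ell_S=1$. Otherwise,
\[
\ell_S(h,b)=q^{-d}\sum_{s\in\Fq^d}\ \prod_{x\in S}\big(q\cdot\mathbf{1}[b(x)=\langle s,h(x)\rangle]\big).
\]
Let $\ell_x=\E[\ell_S\mid x_1=x]$ and $V=\E_{x\gets\D,\,y\gets U}|\ell_x(y)-1|$. The member experiment is at distance $V/2$ from $U\times\D$. By convexity, the non-member experiment is at distance at most $V/2$ from it. So it suffices to prove $V\le\delta$. Put $\tau=\sum_{v\in\X}\min\{1,n\D(v)\}^2$.

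\paragraph{The case $\tau\ge4L'$.}
A Poisson variable with integer mean $n$ is at most $n$ with probability at least $1/2$. In a sample of that random size, the multiplicities of the points are independent Poisson variables. Hence
\[
\tfrac12\Pr[S\text{ has no repetition}]\le\prod_ve^{-n\D(v)}(1+n\D(v))\le e^{-\tau/4},
\]
where we used $r-\ln(1+r)=\int_0^r\frac u{1+u}du\ge\min\{1,r\}^2/4$. So $V\le2\Pr[S\text{ has no repetition}]\le4e^{-L'}=\delta$.

\paragraph{The case $\tau<4L'$.}
For $s\ne s'$, the pair $\big(b(x)-\langle s,h(x)\rangle,\ b(x)-\langle s',h(x)\rangle\big)$ is uniform on $\Fq^2$ under $U$, independently for different $x$. Thus, if neither $S$ nor $S'$ has a repetition,
\[
\E_U[(\ell_S-1)(\ell_{S'}-1)]=q^{-d}\big(q^{|S\cap S'|}-1\big).
\]
Otherwise the left side is zero. Let $W,W'$ be the sets of values in two independent samples of size $n-1$. By Cauchy--Schwarz, $V^2\le q^{1-d}\,\E q^{|W\cap W'|}$.

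For every $C\subseteq\X$ we have $\Pr[C\subseteq W]\le\prod_{v\in C}\min\{1,n\D(v)\}$. To see this, discard the points with $n\D(v)>1$ and take a union bound over the positions of the others. Therefore
\[
\E q^{|W\cap W'|}=\sum_C(q-1)^{|C|}\Pr[C\subseteq W]^2\le\prod_v\big(1+(q-1)\min\{1,n\D(v)\}^2\big)\le e^{(q-1)\tau}.
\]
We conclude that $V^2\le qe^{-5qL'+4(q-1)L'}=qe^{-qL'}e^{-4L'}\le\delta^2$.
\end{proof}

Let $R(S,(h,b))$ read $k$ distinct random positions of $S$, and accept if the equations $b(x)=\langle s,h(x)\rangle$ of these records have a common solution $s$. This relation is symmetric and $k$-local.

\begin{claim}
If $\eps=k\ln\frac k{60L}$ and $|\X|\ge500n^2e^\eps$, then $\M$ is not $(\eps,0.99,\Fiid)$-$R$-Narcissus-resilient.
\end{claim}

\begin{proof}
Let $\D$ be uniform, and let the attacker output $y$. It succeeds on $S$ whenever $S$ has no repetition, which has probability at least $1-n^2/(2|\X|)\ge0.999$.

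Except with probability $2n^2/|\X|$, all $2n$ entries of $S$ and $T$ are distinct. In that case the $k$ equations read from $T$ are uniform and independent. By a union bound and~\eqref{eq:qd}, they are solvable with probability at most
\[
q^{d-k}\le(e/q)^k\le(18eL/k)^k\le(49L/k)^k.
\]
Since $k\ge60\ln16$, we get $e^\eps\Pr[R(T,y)=1]\le(49/60)^k+0.004<0.005$.
\end{proof}

\section{MI Security Limits Extraction}

Cohen et al.\ measure extraction by program length. For a deterministic relation $R$, let $R_S=\{z:R(S,z)=1\}$. Let $K(R_S\mid y)$ be the length in bits of the shortest program, in a fixed language, that maps $y$ into $R_S$ with probability at least $2/3$. Their extraction lemma does not cover attackers who use the training data to find the program \cite[Section 3.1]{CKM25}. Theorem~\ref{thm:main} holds for all local relations, so for a fixed group of targets we can bound the probability that a short program exists at all.

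\begin{corollary}
Let $\M$ be symmetric and $\delta$-MI-secure, and let $R$ depend on $S$ only through $k$ fixed positions. Let $\mu=\sup_z\Pr_{T\gets\D^n}[R(T,z)=1]$. Let $(\eps,\delta')$ be as in Item 2 of Theorem~\ref{thm:main}, or $(0,\delta_k)$ if $k\le L+1$. Then for every integer $\ell\ge0$,
\[
\Pr_{S\gets\D^n,\ y\gets\M(S)}\big[K(R_S\mid y)\le\ell\big]\le3\cdot2^\ell e^\eps\mu+\delta'.
\]
\end{corollary}

\begin{proof}
The relation $R'(S,y)=\mathbf{1}[K(R_S\mid y)\le\ell]$ is $k$-local. Apply Theorem~\ref{thm:main} to $R'$ and the identity attacker. For a fixed $y$ and a fixed program, the probability of hitting $R_T$ has mean at most $\mu$ over $T$. By Markov's inequality it reaches $2/3$ with probability at most $3\mu/2$. There are fewer than $2^{\ell+1}$ programs of length at most $\ell$, so $\Pr[R'(T,y)=1]\le3\cdot2^\ell\mu$.
\end{proof}

\subsection{Limitations}

The corollary lets the attacker use the data to choose its program, but not to choose its targets. Theorem~\ref{thm:main} assumes MI security against unbounded attackers and, for $k\ge2$, under more than one distribution. By Example~\ref{ex:sum}, a single distribution cannot suffice. We leave open the constant in the threshold $k=\Theta(\log(1/\delta))$, and whether the logarithmic factors in $\delta_k$ are needed for constant $k$.

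\end{document}
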